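\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{Capacity-Achieving PIR with Private Side Information:
Optimal Message Size When Almost All Messages Are Known,
and the Role of MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how large the messages must be for Private Information Retrieval with Private Side Information (PIR-PSI) to attain its large-message capacity with zero error.
There are $K$ messages of $L$ symbols from $\F_q$, replicated on $N\ge2$ non-colluding servers.
A user who holds $M\le K-2$ messages retrieves another one while hiding all $M+1$ indices from each server.
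Erhili and Heidarzadeh attained the capacity over every field, with no MDS code, when $N\ge M+1$ and $N-1\mid L$.
We show that the alphabet matters once either hypothesis is removed.
First, for fixed $N$ and $K-M$ and $M\to\infty$, the smallest message size of a capacity-achieving scheme, linear or not, is $N^{K-M-1}\log_2M+o(1)$ bits.
Second, for $K=M+2$, $L=N^2$, and all but finitely many pairs $(N,q)$, the capacity is attainable if and only if $M+1\le q+q^2+\dots+q^N$.
Third, for $N\ge3$, a capacity-achieving linear scheme with $N-1\nmid L$ needs $L\ge N^{K-M-1}$, and one with $L=N^{K-M-1}$ exists if and only if a $[K,K-M]$ MDS code over $\F_q$ exists.
\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR) lets a user read one of $K$ messages from $N$ replicated servers without disclosing to any server which message is read~\cite{CGKS}.
Sun and Jafar found the best possible download rate~\cite{SJ}, and later work asked how long the messages must be to attain it.
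The answer is $N^{K-1}$ symbols when the download is measured in the worst case~\cite{SJL}.
When it is measured in expectation, $N-1$ symbols suffice, and this is optimal among uniformly decomposable schemes, a class that contains the linear ones~\cite{TSC}.
The same question has been studied for coded storage~\cite{ZTSL} and for colluding servers~\cite{DPKK}.

The download can be reduced if the user already holds $M$ of the messages, even when their indices must also stay hidden.
This is PIR with Private Side Information (PIR-PSI).
With one server, the optimal scheme of Kadhe \emph{et al.}~\cite{KGHES} downloads $K-M$ parities of an MDS code, and optimal scalar-linear schemes are in fact equivalent to MDS codes~\cite{KHSK}.

For $N\ge2$, Chen \emph{et al.}~\cite{CWJ} determined the capacity $R$ of PIR-PSI for large messages.
Their scheme uses $L=N^K$ symbols per message and an MDS code of length exponential in $K$.
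Krishnan and Harshan~\cite{KH} avoided MDS codes for $N=M=2$, at a rate below $R$.
Erhili and Heidarzadeh~\cite{EH} then attained $R$ over every field $\F_q$, using only sums of sub-packets, provided that $N\ge M+1$ and $N-1\mid L$.
Thus the single-server equivalence with MDS codes does not carry over to several servers in general.
They asked for the capacity as a function of $N$, $K$, $M$, $L$, and $q$, and left open the cases $N\le M$ and $N-1\nmid L$.

In this work, we show that the independence of the alphabet found in~\cite{EH} fails in both open cases, and we measure the failure sharply.
Our main result concerns a user who knows all but a bounded number $K-M\ge2$ of the messages.
This is the only regime in which private side information saves a non-vanishing fraction of the download.
We prove that, for fixed $N$ and $K-M$, the smallest message size at which any zero-error scheme attains $R$ is $N^{K-M-1}\log_2M+o(1)$ bits as $M\to\infty$.
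To our knowledge, the best earlier upper bound in this regime was exponential in $M$, and no lower bound growing with $M$ was known.
For $K=M+2$ and $L=N^2$, we find the largest feasible $M$ exactly, apart from finitely many pairs $(N,q)$.
Finally, for $N\ge3$ and linear schemes, we show that the equivalence with MDS codes returns at $L=N^{K-M-1}$, which is the shortest usable length not divisible by $N-1$.

\section{Problem Setup}
We write $[i]=\{1,\dots,i\}$ and $[i:j]=\{i,\dots,j\}$.
For $J\subseteq[K]$, we write $J^c=[K]\setminus J$, $J+i=J\cup\{i\}$, and $J-i=J\setminus\{i\}$.
Entropies are in nats.
A $[K,D]$ MDS code is a linear code with a $D\times K$ generator matrix in which every $D$ columns are independent.
Extended Reed--Solomon codes provide one whenever $q\ge K-1$.

Throughout, $N\ge2$, $M\ge1$, and
\[
D:=K-M\ge2 .
\]
Each of the $N$ servers stores $\X=(\X_1,\dots,\X_K)$, where the messages are independent and uniform over $\F_q^L$.
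The \emph{message size} is $B:=L\ln q$ nats, or $L\log_2q$ bits.
The user knows $\X_S$ for an $M$-set $S$ and wants $\X_W$ for some $W\notin S$.
The pair $(W,S)$ is uniformly distributed and independent of $\X$.

The user draws queries $\mathbf Q_1,\dots,\mathbf Q_N$ from countable sets.
Their joint distribution may depend on $W$, $S$, and $\X_S$, but not on the other messages.
A server that receives the query $u$ returns $A_u(\X)$, where $A_u$ is a fixed function.
(Queries to different servers are regarded as distinct.)
The scheme is \emph{linear} if every $A_u$ is $\F_q$-linear.

The \emph{privacy condition} is that $(\mathbf Q_n,\X)$ is independent of $(W,S)$ for each $n$, as in~\cite{CWJ}.
If the queries do not depend on the contents of $\X_S$, this just says that $\mathbf Q_n$ is independent of $(W,S)$.
The \emph{recoverability condition} is that, for each $(W,S)$, the queries, the answers, and $\X_S$ determine $\X_W$.

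As in~\cite{EH}, the \emph{rate} is $B/\sum_nH(A_{\mathbf Q_n}(\X)\mid\mathbf Q_n)$.
By~\cite{CWJ}, it is at most
\begin{equation}\label{eq:R}
R:=\Big(1+\frac1N+\dots+\frac1{N^{D-1}}\Big)^{-1}.
\end{equation}
A scheme of rate $R$ is \emph{capacity-achieving}.
We ask for which $L$ and $q$ such a scheme exists.

\section{Main Results}
This section states the results. The first two concern large $M$, and the third concerns lengths not divisible by $N-1$. Let
\begin{equation}\label{eq:eps}
\varepsilon:=\frac{(N-1)^3(D-1)}{M+1}.
\end{equation}

\begin{theorem}\label{thm:size}
There is a number $M_0$, depending only on $N$, such that every capacity-achieving scheme with $M\ge M_0$, linear or not, satisfies
\begin{equation}\label{eq:main}
L\ln q\ \ge\ (1-\varepsilon)\,N^{D-1}\big(\ln M-3M^{-1/N}\big).
\end{equation}
Conversely, for all $N$, $K$, and $M$, a capacity-achieving linear scheme with $L=N^{D-1}$ exists whenever a $[K,D]$ MDS code over $\F_q$ exists.
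\end{theorem}

\begin{corollary}\label{cor:size}
Fix $N$ and let $M\to\infty$. The following hold for the minimum over all capacity-achieving schemes.
\begin{itemize}
\item[(i)] If $D$ is fixed, the minimum message size is $N^{D-1}\log_2M+o(1)$ bits.
\item[(ii)] If $D=o(M)$, the minimum message size is $(1+o(1))N^{D-1}\log_2M$ bits.
\item[(iii)] If $D$ and a prime $q$ are fixed, the minimum of $L$ is $N^{D-1}\lceil\log_qM+o(1)\rceil$.
\end{itemize}
\end{corollary}

\begin{theorem}\label{thm:exact}
Let $K=M+2$ and $L=N^2$. A capacity-achieving linear scheme exists if
\begin{equation}\label{eq:exact}
M+1\le q+q^2+\dots+q^N .
\end{equation}
If $q^{N-1}\ge4N^8\ln^3q$, which holds for all but finitely many pairs $(N,q)$, then~\eqref{eq:exact} is necessary for every capacity-achieving scheme, linear or not.
\end{theorem}

\begin{theorem}\label{thm:mds}
Let $N\ge3$, and let $r\in[0:N-2]$ be the remainder of $L$ modulo $N-1$.
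\begin{itemize}
\item[(i)] If a capacity-achieving scheme exists, and either it is linear or $q$ is prime, then $L\ge rN^{D-1}$.
When $N\ge M+1$ and $q\ge K-1$, this inequality is also sufficient for a capacity-achieving linear scheme to exist.
\item[(ii)] For $L=N^{D-1}$, a capacity-achieving linear scheme exists if and only if a $[K,D]$ MDS code over $\F_q$ exists.
\item[(iii)] For $L=N^{D-1}$, $M\ge2$, and prime $q$, every capacity-achieving scheme, linear or not, has $q\ge\max\{M,D\}+1$.
\end{itemize}
\end{theorem}

The scheme behind these results, given in Section~\ref{sec:scheme}, maps each message into a fixed subspace of the answer space.
The subspaces are arranged so that, whichever $M$ messages are subtracted, the remainder is a Sun--Jafar answer~\cite{SJ,SJL} for the other $D$ messages.
We obtain such subspaces from exterior powers, which were used earlier for regenerating codes~\cite{EM,DLW}.

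The converses start from the cases of equality in the capacity bound, following Tian \emph{et al.}~\cite{TSC}.
We then show, without assuming decomposability, that every answer is uniformly distributed given any set of messages.
This yields a packing inequality for each query.
For large $M$, an orthogonality argument shows that the entropies in this inequality are close to their means.
The packing inequality and the proof of Theorem~\ref{thm:mds}(iii) adapt classical counting arguments for orthogonal arrays~\cite{HSS}.

\begin{remark}
Compared with PIR without side information, the rate $R$ saves less than a fraction $N^{-D}$ of the download.
A saving bounded away from zero therefore requires bounded $D$, which is the setting of Corollary~\ref{cor:size}(i).
There, no message size independent of $K$ attains $R$, in contrast to the size of $N-1$ bits obtained in~\cite{EH} for $M\le N-1$.
\end{remark}

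\begin{remark}
Setting $q=1$ in~\eqref{eq:exact} gives the hypothesis $M+1\le N$ of~\cite{EH}.
When~\eqref{eq:exact} is an equality and $q\to\infty$, the scheme has $L\ln q=N\big(\ln M-(1+o(1))M^{-1/N}\big)$.
So for $D=2$ the term $M^{-1/N}$ in~\eqref{eq:main} has the right order.
\end{remark}

\begin{remark}
Theorem~\ref{thm:mds}(ii) applies even when $N\ge M+1$.
It shows that deciding for which $(N,K,M,L,q)$ a linear scheme attains $R$ includes the existence problem for MDS codes, the subject of the MDS conjecture.
For prime $q$ and $M\ge2$, Ball's theorem~\cite{Ball} says that a $[K,D]$ MDS code exists exactly when $q\ge K-1$.
By part~(iii), the same threshold applies to nonlinear schemes if, in addition, $M=2$ or $D=2$.
\end{remark}

\begin{remark}
The bound~\eqref{eq:main} is vacuous when $\varepsilon\ge1$, and we do not determine the minimum message size in that range.
We also do not determine the best rate for parameters at which $R$ is unattainable.
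\end{remark}

\section{A PIR-PSI Scheme from Subspace Arrangements}\label{sec:scheme}
This section gives the scheme used in all three theorems. Appendix~\ref{sec:example} works through a small case.

Let $\mu_{n,s}$, for $n\in[N]$ and $s\in[D]$, be nonnegative integers with $\mu:=\sum_n\mu_{n,1}\ge1$ and
\begin{equation}\label{eq:mu}
\mu_{n,s+1}=\sum_{n'\ne n}\mu_{n',s}\qquad(s<D).
\end{equation}
Then $\sum_n\mu_{n,s}=\mu(N-1)^{s-1}$.
An \emph{arrangement} assigns to each server $n$ an $\F_q$-space $V_n$ and subspaces $E_{n,1},\dots,E_{n,K}$ with the following property.
For every $D$-set $I\subseteq[K]$, the space $V_n$ has a basis labeled by nonempty subsets of $I$, such that each label $T$ is used $\mu_{n,|T|}$ times and, for each $i\in I$, the vectors whose labels contain $i$ span $E_{n,i}$.

\begin{lemma}\label{lem:arr}
An arrangement exists (a) with $\mu=1$, if a $[K,D]$ MDS code over $\F_q$ exists, and (b) with $\mu=N$, if $D=2$ and~\eqref{eq:exact} holds.
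\end{lemma}

\begin{proof}
(a) Let $g_1,\dots,g_K\in\F_q^D$ be the columns of a generator matrix.
Take $\mu_{1,1}=1$ and $\mu_{n,1}=0$ for $n>1$.
With $\Lambda^s$ the $s$th exterior power of $\F_q^D$, put
\[
V_n=\bigoplus_{s=1}^D(\Lambda^s)^{\mu_{n,s}},\qquad
E_{n,i}=\bigoplus_{s=1}^D(g_i\wedge\Lambda^{s-1})^{\mu_{n,s}} .
\]
For any $D$-set $I$, the vectors $g_i$ with $i\in I$ form a basis of $\F_q^D$.
Hence the products $\bigwedge_{j\in T}g_j$, over the $s$-sets $T\subseteq I$, form a basis of $\Lambda^s$.
For $i\in I$, those with $i\in T$ span $g_i\wedge\Lambda^{s-1}$.

(b) Take $\mu_{n,1}=1$, $\mu_{n,2}=N-1$, and $V_n=\F_q^{N+1}$.
This space has $1+q+\dots+q^N\ge K$ hyperplanes. Let $E_{n,1},\dots,E_{n,K}$ be distinct ones.
For $I=\{i,j\}$, give the label $I$ to a basis of the $(N-1)$-dimensional space $E_{n,i}\cap E_{n,j}$.
Add a vector of $E_{n,i}\setminus E_{n,j}$ labeled $\{i\}$ and a vector of $E_{n,j}\setminus E_{n,i}$ labeled $\{j\}$.
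\end{proof}

Fix an arrangement, and let $L=\mu N^{D-1}$.

\medskip
\textbf{Query Generation:}
The query to server $n$ is a list of linear maps $\varphi_{n,i}\colon\F_q^L\to E_{n,i}$, $i\in[K]$.
The user takes the labeled bases of $V_1,\dots,V_N$ for $I=S^c$. We call their vectors \emph{slots}.
For each $i\in I$, the user draws a uniformly random ordered basis of the space of linear forms on $\F_q^L$.
Each slot $b$ whose label contains $i$ receives a member $\lambda_{b,i}$ of this basis by the following rules, in which all orderings and matchings are fixed in advance.
\begin{enumerate}
\item There are $\sum_s\mu(N-1)^{s-1}\binom{D-1}{s-1}=L$ slots whose labels contain $W$. They receive the $L$ distinct forms for $W$.
\item For $i\in I-W$, there are $\mu N^{D-2}\le L$ slots whose labels contain $i$ but not $W$. They receive distinct forms for $i$.
\item For each $n$ and each nonempty $T\subseteq I-W$, use~\eqref{eq:mu} to match the slots of server $n$ labeled $T+W$ bijectively with the slots of the other servers labeled $T$. If $b$ is matched with $b'$, set $\lambda_{b,i}=\lambda_{b',i}$ for all $i\in T$.
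\end{enumerate}
For $i\in I$, let $\varphi_{n,i}(x)=\sum_b\lambda_{b,i}(x)\,b$, summed over the slots of server $n$ whose labels contain $i$.
For $i\in S$, let $\varphi_{n,i}$ be a uniformly random surjection onto $E_{n,i}$.
The random choices for different $i$ are independent.

\medskip
\textbf{Answer Generation:}
Server $n$ returns the vector $\sum_{i=1}^K\varphi_{n,i}(\X_i)\in V_n$.

\begin{lemma}\label{lem:scheme}
This scheme satisfies the privacy and recoverability conditions.
\end{lemma}

\begin{proof}
Fix $n$ and $i\in I$.
The forms for $i$ in the slots of server $n$ occupy distinct, fixed positions of a uniformly random basis.
For $i\ne W$, this is because rule~3 copies forms only from other servers, and copies none twice to the same server.
Hence $\varphi_{n,i}$ is a uniformly random surjection onto $E_{n,i}$.
(Every $i$ lies in some $D$-set, so this also shows that the surjections needed for $i\in S$ exist.)
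The query is thus a list of $K$ independent uniform surjections onto fixed spaces, whatever $(W,S)$ and $\X$ are.

To decode, the user subtracts the terms with $i\in S$ and expands each answer in its labeled basis.
A slot $b$ with label $T$ reveals $\sum_{i\in T}\lambda_{b,i}(\X_i)$.
If $T=\{W\}$, this is $\lambda_{b,W}(\X_W)$.
If $T\supsetneq\{W\}$, subtracting the value of the matched slot leaves $\lambda_{b,W}(\X_W)$.
By rule~1, these values determine $\X_W$.
\end{proof}

\textbf{Rate Calculation:}
The number of downloaded symbols is always
\[
\sum_n\dim V_n=\sum_{s=1}^D\mu(N-1)^{s-1}\binom Ds=\mu\,\frac{N^D-1}{N-1}=\frac LR .
\]
With Lemma~\ref{lem:arr}, this proves the existence claims in Theorems~\ref{thm:size}, \ref{thm:exact}, and~\ref{thm:mds}(ii).

\section{The Structure of Capacity-Achieving Schemes}\label{sec:structure}
In this section and the next, we fix an arbitrary capacity-achieving scheme.

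By privacy, the distribution of $\mathbf Q_n$ given $(W,S)$ and $\X=x$ does not depend on $(W,S)$.
It is a function of $x_S$ for every $S$, and each index lies outside some $S$, so it does not depend on $x$ either.
Call this distribution $p_n$, and discard the queries of probability zero.
A tuple $(u_1,\dots,u_N)$ is \emph{admissible} for $(W,S,x_S)$ if it has positive probability given these values.
For every $(W,S,x_S)$, every query belongs to some admissible tuple.
Define
\[
f_u(J):=H(A_u(\X)\mid\X_{J^c}),\qquad h_u:=f_u([K]),\qquad
P_u(J;x):=\Prob\big(A_u(\X)=A_u(x)\mid\X_{J^c}=x_{J^c}\big).
\]
The function $f_u$ is nondecreasing in $J$, and $f_u(\emptyset)=0$.
The first lemma is a pointwise form of the equality conditions in~\cite{TSC}.

\begin{lemma}\label{lem:eq}
For every query $u$ and every $M$-set $S$, the answer $A_u(\X)$ is independent of $\X_S$.
Moreover, let $(u_1,\dots,u_N)$ be admissible for $(W,S,x_S)$, let $J\subseteq S^c-W$, and let $x$ extend $x_S$. Then
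\begin{equation}\label{eq:prod}
\prod_{n=1}^NP_{u_n}(J+W;x)=q^{-L}P_{u_{n'}}(J;x)\qquad\text{for every }n'\in[N].
\end{equation}
\end{lemma}

\begin{proof}
Fix $S$ and $x_S$, put $I=S^c$, and let $H'$ denote entropy given $\X_S=x_S$.
Let $\mathbf A_1,\dots,\mathbf A_N$ be the answers to an admissible tuple, and let $C=I\setminus(J+W)$.
Since the answers determine $\X_W$,
\begin{equation}\label{eq:chain}
\sum_nH'(\mathbf A_n\mid\X_C)\ge H'(\mathbf A_{[N]}\mid\X_C)
=B+H'(\mathbf A_{[N]}\mid\X_{C+W})\ge B+\frac1N\sum_nH'(\mathbf A_n\mid\X_{C+W}).
\end{equation}
Let $F(J)=\sum_n\sum_up_n(u)H'(A_u(\X)\mid\X_{I\setminus J})$.
Averaging~\eqref{eq:chain} over the tuples gives $F(J+W)\ge B+F(J)/N$.
Adding the elements of $I$ one at a time, in any order, gives $F(I)\ge B/R$.

The download is $\sum_n\sum_up_n(u)h_u=B/R$, and it is at least the average of $F(I)$ over $x_S$.
Hence every answer is independent of $\X_S$, and $F(I)=B/R$ for every $x_S$.
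Each pair $(J,W)$ occurs in some ordering of $I$, so both inequalities in~\eqref{eq:chain} are always equalities.

By the second equality, each answer determines all the others given $\X_{J^c}=x_{J^c}$.
Under this conditioning, the event that all $N$ answers take their values at $x$ therefore has probability $P_{u_{n'}}(J;x)$.
This event forces $\X_W=x_W$, so its probability is multiplied by $q^{-L}$ when $\X_W$ is no longer fixed.
By the first equality, the answers are then independent. This proves~\eqref{eq:prod}.
\end{proof}

The next lemma is what allows us to treat nonlinear schemes.

\begin{lemma}\label{lem:unif}
For all $u$ and $J$, the value $P_u(J;x)$ does not depend on $x$.
Thus, given any value of $\X_{J^c}$, the answer $A_u(\X)$ is uniform on a set of size $e^{f_u(J)}$.
\end{lemma}

\begin{proof}
We first show, by induction on $|G|\le D$, that $P_u(G;x)$ does not depend on $x_G$ for any $u$.
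The case $G=\emptyset$ is trivial.
Otherwise, choose $S$ disjoint from $G$, and condition on $\X_{G^c}=x_{G^c}$.
For each query $u$, the positive random variable $\alpha_u:=P_u(G;\X)$ is then a function of $A_u(\X)$.

For $W\in G$, choose a tuple that contains $u$ and is admissible for $(W,S,x_S)$.
By~\eqref{eq:prod} and the induction hypothesis,
\[
\prod_n\alpha_{u_n}=q^{-L}P_u(G-W;\X)=:\psi_W(\X_W)
\]
is a function of $\X_W$ alone.
The factors are independent, as shown in the proof of Lemma~\ref{lem:eq}, so the maximum of the product is the product of the maxima.
Consequently, whenever $\psi_W(\X_W)$ takes its largest value, so does $\alpha_u$.
The same holds for smallest values.

If $G=\{W\}$, then $\psi_W=q^{-L}$ is constant, and so is $\alpha_u$.
If $G$ contains distinct $W$ and $W'$, choose $x_G$ such that $x_W$ maximizes $\psi_W$ and $x_{W'}$ minimizes $\psi_{W'}$.
At this point $\alpha_u$ takes both its largest and its smallest value, so it is constant.
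This completes the induction.

Since all factors are constant, each $\psi_W$ is constant too.
So for $|J|\le D-1$, the value $P_u(J;x)$ depends neither on $x_J$ nor on any $x_W$ with $W\notin J$.
For $|J|\ge D$, Lemma~\ref{lem:eq} gives $P_u(J;x)=P_u([K];x)$.
This common function does not depend on $x_G$ for any $D$-set $G$, so it is constant.
\end{proof}

We record some consequences. By Lemma~\ref{lem:eq}, $f_u(J)=h_u$ for $|J|\ge D$.
For an admissible tuple and $J\subseteq S^c-W$, taking logarithms in~\eqref{eq:prod} gives
\begin{equation}\label{eq:sum}
f_{u_1}(J)=\dots=f_{u_N}(J)=:f(J),\qquad\sum_nf_{u_n}(J+W)=B+f(J).
\end{equation}
Each term of the sum is at least $f(J)$. Hence, for every query $u$,
\begin{equation}\label{eq:cap}
f_u(J)\le\frac B{N-1}\qquad(|J|\le D-1).
\end{equation}
Let $\mathbf u$ be the query sent to a uniformly random server.
Averaging~\eqref{eq:sum} and using induction on $|J|$ gives
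\begin{equation}\label{eq:mean}
\E f_{\mathbf u}(J)=\frac{B\,(1-N^{-|J|})}{N-1}\qquad(|J|\le D).
\end{equation}
If the scheme is linear, $f_u(J)/\ln q$ is the rank of a matrix.
In any scheme, $e^{f_u(J)}$ divides $q^{L|J|}$ by Lemma~\ref{lem:unif}. Therefore
\begin{equation}\label{eq:int}
f_u(J)/\ln q\in\mathbb Z\qquad\text{if the scheme is linear or $q$ is prime.}
\end{equation}

Now fix $u$ and a value $a$ of its answer. For $T\subseteq[K]$, put
\[
c_u(T):=h_u-f_u(T^c),\qquad
\rho_T(x):=\frac{\Prob(A_u(\X)=a\mid\X_T=x_T)}{\Prob(A_u(\X)=a)} .
\]
By Lemma~\ref{lem:unif}, $\rho_T$ takes values in $\{0,e^{c_u(T)}\}$.
It has mean $1$, and it equals $1$ identically when $|T|\le M$.
Given $\X_{T\cap T'}$, the variables $\rho_T(\X)$ and $\rho_{T'}(\X)$ are independent, and both have mean $\rho_{T\cap T'}(\X)$. Hence
\begin{equation}\label{eq:inner}
\E[\rho_T\rho_{T'}]=\E[\rho_{T\cap T'}^2]=e^{c_u(T\cap T')} .
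\end{equation}

\begin{lemma}\label{lem:pack}
For every query $u$ and every $(M+2)$-set $U$,
\[
\sum_{i\in U}\big(e^{c_u(U-i)}-1\big)\le e^{c_u(U)}-1 .
\]
\end{lemma}

\begin{proof}
Two of the sets $U-i$ meet in $M$ elements, so the functions $\rho_{U-i}-1$ are orthogonal by~\eqref{eq:inner}.
Using~\eqref{eq:inner} again, the right side minus the left side equals
$\E\big(\rho_U-1-\sum_{i\in U}(\rho_{U-i}-1)\big)^2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:size}--\ref{thm:mds}}
Section~\ref{sec:two} proves two lemmas, from which Section~\ref{sec:large} derives the results for large $M$.
Section~\ref{sec:mds} proves Theorem~\ref{thm:mds}.

\subsection{Two Lemmas on the Distribution of Queries}\label{sec:two}
Here all expectations are over the random query $\mathbf u$. For $|J|\le D$, let
\[
z(J):=N^{|J|}\Big(1-\frac{N-1}{B}f_{\mathbf u}(J)\Big).
\]
Then $z(\emptyset)=1$, and $z(J)\ge0$ for $|J|\le D-1$ by~\eqref{eq:cap}.
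All $D$-sets $J$ give the same variable, which we call $z^*$.
By~\eqref{eq:sum}, the average of $z(J+W)$ over the $N$ members of an admissible tuple is their common value of $z(J)$.

Call a random variable \emph{$G$-local} if it is a function of $(f_{\mathbf u}(J))_{J\subseteq G}$.
If $J\subseteq G$, $|G|\le D-1$, $i\notin G$, and $y$ is $G$-local, then
\begin{equation}\label{eq:mart}
\E[z(J+i)\,y]=\E[z(J)\,y].
\end{equation}
To see this, take $W=i$, an $M$-set $S$ disjoint from $G+i$, and any $x_S$.
Generate $\mathbf u$ by drawing a tuple for $(W,S,x_S)$ and choosing a uniformly random member.
By~\eqref{eq:sum}, $y$ is the same for all members, and averaging within the tuple gives~\eqref{eq:mart}.
Applying~\eqref{eq:mart} along a chain from $G$ to a $D$-set also gives
\begin{equation}\label{eq:top}
\E[z^*y]=\E[z(G)\,y].
\end{equation}

Let $|J|\le D-2$. Put $\Delta=z^*-z(J)$, and $\Delta_i=z(J+i)-z(J)$ for $i\notin J$.
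These variables have mean zero.
Since $\Delta_j$ is $(J+j)$-local, \eqref{eq:mart} gives $\E[\Delta_i\Delta_j]=0$ for $i\ne j$, and~\eqref{eq:top} gives $\E[\Delta\Delta_j]=\E\Delta_j^2$.
Expanding $\E(\Delta-\sum_i\Delta_i)^2\ge0$ now shows that
\begin{equation}\label{eq:bessel}
\E\Big(\sum_{i\notin J}\Delta_i\Big)^2=\sum_{i\notin J}\E\Delta_i^2\le\E\Delta^2 .
\end{equation}
Everything in this paragraph remains true conditionally on a value of $z(J)$, because the indicator of that event is $J$-local and can be included in $y$.

\begin{lemma}\label{lem:conc}
If $\varepsilon<1$, there are sets $J\subset J'$ of sizes $D-2$ and $D-1$ such that
$\E z(J)^2\le\E z(J')^2\le1/(1-\varepsilon)$.
\end{lemma}

\begin{proof}
Let $v(G)=\E(z^*-z(G))^2$, which equals $\E(z^*)^2-\E z(G)^2$ by~\eqref{eq:top}.
For $|G|\le D-2$, inequality~\eqref{eq:bessel} says that the $K-|G|$ nonnegative numbers $v(G)-v(G+i)=\E\Delta_i^2$ sum to at most $v(G)$.
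So some $i\notin G$ has $v(G+i)\ge v(G)\,(K-|G|-1)/(K-|G|)$.
Starting from $\emptyset$, make $D-1$ such choices, and let $J$ and $J'$ be the last two sets.
The product telescopes to $v(J')\ge v(\emptyset)(M+1)/K$. Therefore
\begin{equation}\label{eq:var}
\E z(J')^2-1=v(\emptyset)-v(J')\le\frac{D-1}{M+1}\,v(J').
\end{equation}

To bound $v(J')$, consider a tuple admissible for some $(W,S,x_S)$ with $S^c=J'+W$.
Let $y_n$ be the value of $Nz(J')-z^*$ at $u_n$.
These numbers are nonnegative because $h_{u_n}\ge f(J')$, and their average is $\bar y=(N-1)z(J')$.
So the average of $(z^*-z(J'))^2$ over the tuple is
\[
\frac1N\sum_ny_n^2-\bar y^2\le(N-1)\bar y^2=(N-1)^3z(J')^2 .
\]
Hence $v(J')\le(N-1)^3\,\E z(J')^2$, and~\eqref{eq:var} gives $(1-\varepsilon)\E z(J')^2\le1$.
The remaining inequality follows from $v(J)\ge v(J')$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $|J|=D-2$, and suppose that $z(J)$ takes the value $z_0>0$ with positive probability.
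Put $m=M+2$, $\beta=Bz_0/N^{D-1}$, and $\Gamma=m-e^\beta$. If $\Gamma>0$, then
\begin{equation}\label{eq:key}
\frac\beta N\le\ln\frac{m-1}\Gamma+\frac{N^5\beta^2(1+\beta)}{\Gamma^2}.
\end{equation}
\end{lemma}

\begin{proof}
Condition throughout on $z(J)=z_0$, that is, on $B-(N-1)f_{\mathbf u}(J)=N\beta$. Let
\[
k=h_{\mathbf u}-f_{\mathbf u}(J),\qquad b_i=f_{\mathbf u}(J+i)-f_{\mathbf u}(J),\qquad\sigma=\sum_{i\notin J}(b_i-\beta).
\]
We claim that $0\le k\le N\beta$.
Place the query $u$ in an admissible tuple with $S^c=J+i+W$.
By~\eqref{eq:sum}, $\sum_nh_{u_n}=B+f(J+i)$, and every term is at least $f(J+i)$.
Hence $h_u\le B-(N-2)f(J+i)\le B-(N-2)f(J)$, which proves the claim.

With $\kappa=N^{D-1}(N-1)/B$, direct substitution gives $\Delta_i=\kappa(\beta-b_i)$ and $\Delta=\kappa((N+1)\beta-Nk)$.
These variables have mean zero and satisfy~\eqref{eq:bessel}. Thus
\begin{equation}\label{eq:moments}
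\E k=\beta+\frac\beta N,\qquad\E\sigma=0,\qquad\E\sigma^2\le N^2\operatorname{Var}k\le\frac{N^4\beta^2}4 .
\end{equation}

Lemma~\ref{lem:pack} with $U=J^c$ reads $\sum_{i\notin J}e^{k-b_i}\le e^k+m-1$.
Multiplying by $e^{\beta-k}$ and using $e^{\beta-b_i}\ge1+\beta-b_i$, we get
\[
\Gamma-\sigma\le(m-1)e^{\beta-k}.
\]
It follows that every query satisfies
\begin{equation}\label{eq:point}
k-\beta\le\ln\frac{m-1}\Gamma+\frac\sigma\Gamma+(1+4N\beta)\frac{\sigma^2}{\Gamma^2}.
\end{equation}
Indeed, for $\sigma\le\Gamma/2$, take logarithms and use $-\ln(1-t)\le t+t^2$, which is valid for all $t\le1/2$.
For $\sigma>\Gamma/2$, the last term alone exceeds $N\beta\ge k$, and the other two are nonnegative.
Taking expectations in~\eqref{eq:point} and using~\eqref{eq:moments} proves~\eqref{eq:key}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:size}, Corollary~\ref{cor:size}, and Theorem~\ref{thm:exact}}\label{sec:large}

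\begin{proof}[Proof of Theorem~\ref{thm:size}]
It remains to prove~\eqref{eq:main}, and we may assume $\varepsilon<1$.
Take $J$ from Lemma~\ref{lem:conc}.
The variable $z(J)$ is nonnegative, has mean $1$, and takes finitely many values by Lemma~\ref{lem:unif}.
Its smallest positive value $z_0$ therefore satisfies $z_0\le\E z(J)^2\le1/(1-\varepsilon)$.
In the notation of Lemma~\ref{lem:key}, this says that
\[
B\ge(1-\varepsilon)N^{D-1}\beta .
\]
We bound $\beta$ from below in two steps. ``Large'' means larger than a number depending only on $N$.

Suppose first that $e^\beta\le m/2$, so that $\Gamma\ge m/2$ and $0<\beta<\ln m$.
Since $(e^t-1)/t$ is increasing,
\[
\ln\frac{m-1}\Gamma=\ln\Big(1+\frac{e^\beta-1}\Gamma\Big)\le\frac{2(e^\beta-1)}m\le\frac{2\beta}{\ln m}.
\]
Dividing~\eqref{eq:key} by $\beta$ gives $1/N\le2/\ln m+4N^5(1+\ln m)\ln m/m^2$, which is false for large $m$.
Hence $e^\beta>m/2$.

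Suppose next that $\Gamma>2m^{1-1/N}$. Then $\beta<\ln m$ and $\Gamma^2>m$, so~\eqref{eq:key} gives
\[
\frac1N\ln\frac m2\le\frac1N\ln m-\ln2+\frac{N^5(1+\ln m)\ln^2m}m ,
\]
which is again false for large $m$.
Therefore $e^\beta\ge m(1-2m^{-1/N})\ge M(1-2M^{-1/N})$.
For large $M$, this gives $\beta\ge\ln M-3M^{-1/N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
The lower bounds in (i) and (ii) follow from~\eqref{eq:main}, since $\varepsilon=O(D/M)$.
For the upper bounds, take $L=N^{D-1}$ and the least prime $q\ge K-1$, which is $(1+o(1))M$ by the prime number theorem.

For (iii), running the scheme over an extension of $\F_q$ shows that the minimum length satisfies $L\le N^{D-1}\lceil\log_q(K-1)\rceil$.
By~\eqref{eq:main}, $L\ge N^{D-1}(\log_qM-o(1))$.
It remains to show that $N^{D-1}\mid L$ for large $M$.
Take $J'$ from Lemma~\ref{lem:conc}.
By~\eqref{eq:mean} and~\eqref{eq:int}, $f_{\mathbf u}(J')/\ln q$ is integer-valued with mean $L(1+N+\dots+N^{D-2})/N^{D-1}$.
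Its variance is at most $L^2\operatorname{Var}z(J')=O(\ln^2M/M)$.
The number $1+N+\dots+N^{D-2}$ is coprime to $N$.
So if $N^{D-1}\nmid L$, the mean is at distance at least $N^{1-D}$ from every integer, and the variance is at least $N^{2-2D}$.
This is impossible for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
It remains to prove necessity.
Apply Lemma~\ref{lem:key} with $J=\emptyset$ and $z_0=1$, so that $m=K$, $\beta=N\ln q>1$, and $\Gamma=K-q^N$.
If~\eqref{eq:exact} fails, then $K>K_0:=1+q+\dots+q^N$.
Hence $\Gamma>q^{N-1}$ and $q\Gamma-(K-1)=(q-1)(K-K_0)\ge q-1$.
Using $\ln t\ge1-1/t$ and then~\eqref{eq:key},
\[
\frac1{2\Gamma}\le\frac{q-1}{q\Gamma}\le\ln\frac{q\Gamma}{K-1}\le\frac{2N^5\beta^3}{\Gamma^2}.
\]
Thus $q^{N-1}<\Gamma\le4N^8\ln^3q$, contrary to the hypothesis.
Finally, $q^{N-1}/(N^8\ln^3q)\ge(2^{N-2}/N^8)(q/\ln^3q)$.
Both factors are bounded away from zero and tend to infinity with their arguments, so the hypothesis fails for only finitely many $(N,q)$.
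\end{proof}

\subsection{Proof of Theorem~\ref{thm:mds}}\label{sec:mds}

\subsubsection{Part (i)}
Let $|J|=D-1$. By~\eqref{eq:cap}, \eqref{eq:int}, and~\eqref{eq:mean},
\begin{equation}\label{eq:floor}
\frac{f_u(J)}{\ln q}\le\frac{L-r}{N-1}\quad\text{for all }u,\qquad
\frac{\E f_{\mathbf u}(J)}{\ln q}=\frac{L-L/N^{D-1}}{N-1}.
\end{equation}
Hence $L\ge rN^{D-1}$.
Conversely, under this inequality $L-rN^{D-1}$ is a nonnegative multiple of $N-1$.
Apply $r$ independent copies of the scheme of Theorem~\ref{thm:size} to the first $rN^{D-1}$ symbols of the messages.
To the remaining symbols, apply the linear scheme of~\cite[Theorem~1]{EH}, which has rate $R$ over every field when $N\ge M+1$ and the length is a multiple of $N-1$.

\medskip
\subsubsection{A distinguished query}
For parts (ii) and (iii), let $L=N^{D-1}$, so that $r=1$.
The mean in~\eqref{eq:floor} now equals the upper bound.
Hence, with $\ell=(L-1)/(N-1)$, we have $f_u(J)=\ell\ln q$ for all $u$ and all $J$ of size $D-1$.
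By~\eqref{eq:sum}, $f_u(J)=(N\ell-L)\ln q=(\ell-1)\ln q$ for all $u$ and all $J$ of size $D-2$.

In an admissible tuple, the integers $h_{u_n}/\ln q$ are at least $\ell$ and sum to $L+\ell=N\ell+1$.
So one of them equals $\ell+1$. For that query $u$,
\begin{equation}\label{eq:profile}
c_u(T)=t\ln q\qquad\text{whenever }|T|=M+t\text{ and }t\in\{0,1,2\}.
\end{equation}

\subsubsection{Part (ii)}
Suppose that the scheme is linear.
Let $\mathcal C\subseteq(\F_q^L)^K$ be the row space of the matrix of $A_u$.
Let $\mathcal C_T$ consist of the vectors in $\mathcal C$ whose blocks outside $T$ vanish, so that $\dim\mathcal C_T=c_u(T)/\ln q$.
By~\eqref{eq:profile}, every nonzero vector of $\mathcal C$ has at least $M+1$ nonzero blocks.
Also, for each $(M+1)$-set $T$, the space $\mathcal C_T$ is spanned by one vector $w_T$, whose nonzero blocks are exactly those in $T$.

Suppose that $i\in T\cap T'$ and that $U=T\cup T'$ has size $M+2$.
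The projection of the two-dimensional space $\mathcal C_U$ onto block $i$ has the one-dimensional kernel $\mathcal C_{U-i}$.
Its image is a line, so the $i$th blocks of $w_T$ and $w_{T'}$ are proportional.
Any two $(M+1)$-sets containing $i$ are joined by a sequence of such exchanges.
Therefore the $i$th blocks of all the vectors $w_T$ lie on one line, which we identify with $\F_q$.

The span of the $w_T$ is thus a linear code of length $K$ over $\F_q$ with minimum distance at least $M+1$.
For a fixed $M$-set $S$, the $D$ vectors $w_{S+i}$ with $i\notin S$ are independent.
By the Singleton bound, the code has dimension exactly $D$ and is MDS.
The other direction was proved in Section~\ref{sec:scheme}.

\medskip
\subsubsection{Part (iii)}
Lemma~\ref{lem:pack} and~\eqref{eq:profile} give $(M+2)(q-1)\le q^2-1$, that is, $q\ge M+1$.

To show that $q\ge D+1$, fix $x$ and define $\rho_T$ using $a=A_u(x)$.
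Let $|U|=M+2$, and let $i,j\in U$ be distinct.
The event $\{\rho_U>0\}$ is contained in $\{\rho_{U-i}\rho_{U-j}>0\}$.
By~\eqref{eq:inner} and~\eqref{eq:profile}, both have probability $q^{-2}$, so they coincide.
Consequently, if two of the functions $\rho_{U-i}$ are positive at a point, all of them are.

Let $I=[M+1:K]$, and let $y$ agree with $x$ outside $\{1,2\}$.
Call a triple $T\subseteq\{1,2\}\cup I$ \emph{good} if $\rho_{T\cup[3:M]}(y)>0$, where $[3:2]=\emptyset$.
We use three facts.
\begin{itemize}
\item If two triples in a four-element set are good, all four are, by the previous paragraph.
\item Every triple in $I$ is good, because $A_u(x)=a$.
\item If $j\in T\cap\{1,2\}$ and the other coordinates are fixed, exactly a fraction $1/q$ of the values $y_j$ make $T$ good. This holds because $\rho_{T\cup[3:M]}$ takes values in $\{0,q\}$ and averages to $1$ over $y_j$.
\end{itemize}
By the first two facts, for each $j\in\{1,2\}$ either all triples $\{j,i,i'\}$ with $i,i'\in I$ are good, or none is.
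By the third, we can fix $y_1$ so that no triple $\{1,i,i'\}$ is good.

Now let $y_2$ be uniform.
Consider the $D$ events that $\{1,2,i\}$ is good, for $i\in I$, and the event that the triples $\{2,i,i'\}$ are good.
Each has probability $1/q$.
Any two of them together would make some triple $\{1,i,i'\}$ good, so they are disjoint.
Hence $D+1\le q$. \qed

\begin{thebibliography}{99}
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{SJL} H.~Sun and S.~A. Jafar, ``Optimal download cost of private information retrieval for arbitrary message length,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~12, 2017.
\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
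\bibitem{ZTSL} R.~Zhou, C.~Tian, H.~Sun, and T.~Liu, ``Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{DPKK} G.~S. Dornadula, M.~Pant, G.~R. Kurri, and P.~Krishnan, ``On the optimal message size in PIR under arbitrary collusion patterns,'' arXiv:2601.18440, 2026.
\bibitem{KGHES} S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{KHSK} S.~Kadhe, A.~Heidarzadeh, A.~Sprintson, and O.~O. Koyluoglu, ``On an equivalence between single-server PIR with side information and locally recoverable codes,'' arXiv:1907.00598, 2019.
\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The capacity of $T$-private information retrieval with private side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
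\bibitem{KH} M.~Krishnan K.~H. and J.~Harshan, ``XOR-based codes for private information retrieval with private side information,'' arXiv:2105.05788, 2021.
\bibitem{EH} L.~Erhili and A.~Heidarzadeh, ``Achieving capacity of PIR with private side information with low sub-packetization and without MDS codes,'' in \emph{Proc. IEEE ISIT}, 2024; arXiv:2401.16630.
\bibitem{EM} M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{DLW} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, 2021.
\bibitem{HSS} A.~S. Hedayat, N.~J.~A. Sloane, and J.~Stufken, \emph{Orthogonal Arrays: Theory and Applications}. Springer, 1999.
\bibitem{Ball} S.~Ball, ``On sets of vectors of a finite vector space in which every subset of basis size is a basis,'' \emph{J. Eur. Math. Soc.}, vol.~14, 2012.
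\end{thebibliography}

\appendices
\section{An Illustrative Example}\label{sec:example}
Take $N=3$, $K=4$, and $M=2$, so that $R=3/4$.
With $L=2$, the scheme of~\cite{EH} attains $R$ over every field.
With $L=3$, Theorem~\ref{thm:mds}(iii) shows that no scheme over $\F_2$ attains $R$, even a nonlinear one.

Over $\F_3$, the columns $g_1=(1,0)$, $g_2=(0,1)$, $g_3=(1,1)$, and $g_4=(1,2)$ generate a $[4,2]$ MDS code, so the scheme of Section~\ref{sec:scheme} applies with $L=3$.
Here $V_1=\Lambda^1$ has dimension two, and $V_2=V_3=\Lambda^2$ has dimension one.
Let $X_{i,1},X_{i,2},X_{i,3}$ be the coordinates of message $i$ in a random basis chosen by the user.
For $W=1$ and $S=\{3,4\}$, the answers can be taken as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Server & Answer\\ \hline
1 & $X_{1,1}+X_{3,1}+X_{4,1}$,\quad $X_{2,1}+X_{3,1}+2X_{4,1}$\\ \hline
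2 & $X_{1,2}+X_{2,1}+X_{3,1}+X_{4,1}$\\ \hline
3 & $X_{1,3}+X_{2,1}+X_{3,1}+X_{4,1}$\\ \hline
\end{tabular}
\end{center}
After removing the side information, the user reads $X_{1,1}$ and $X_{2,1}$ from the first answer.
The other two answers then give $X_{1,2}$ and $X_{1,3}$.

For any other $(W,S)$, the first answer is unchanged, and the second and third coordinates are requested from message $W$ instead.
Decoding still succeeds because any two of the columns are independent.
In every case, each server sees one uniformly random nonzero linear form per message, independently across messages.
Three symbols are retrieved from four downloaded symbols, so the rate is $3/4$.

\end{document}
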